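# Quadratic Wasserstein Smoothing: Certified Robustness from a Euclidean Embedding of Subpolynomial Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies image classifiers against 1-Wasserstein attacks by exploiting the close relation between that metric and $L_1$. The 2-Wasserstein distance $W_2$ does not come from a norm, and its known linearizations lose a power of the image resolution. We show that this loss can be avoided. For each fixed dimension $d$ and each $\varepsilon>0$, we construct a 1-Lipschitz map from the probability measures on $[0,1]^d$, with the metric $W_2$, into Euclidean space. It contracts every distance above $\varepsilon$ by a factor of at most $(1/\varepsilon)^{o(1)}$. No assumption is made on the measures. Gaussian noise added after this map certifies $W_2$ robustness on $n\times n$ images, at a radius within a factor $n^{o(1)}$ of the distance at which images remain distinguishable. The proof represents transport in flow coordinates adapted to the input measure, and uses complex phases to compare the coordinates of different measures.

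## 1 Introduction

A robustness certificate guarantees that no small perturbation of an input changes a classifier's prediction. Randomized smoothing produces such certificates by averaging a base classifier over noise (Lecuyer et al., 2019; Cohen et al., 2019). The noise must hide small perturbations and leave large ones visible. Whether it can do both depends on the geometry of the threat model. For $L_p$ attacks with $p>2$, for example, a polynomial loss is unavoidable (Yang et al., 2020).

Wong et al. (2019) proposed measuring perturbations by the $p$-Wasserstein distance between normalized images. Levine and Feizi (2019) gave a certificate for $p=1$, by writing $W_1$ as the least $L_1$ norm of a flow and adding noise to the flow. The underlying geometry is well understood. On the $n\times n$ grid, $W_1$ embeds into $L_1$ with distortion $O(\log n)$ (Charikar, 2002; Indyk and Thaper, 2003). Gartland and Ostrovskii (2026), improving on Naor and Schechtman (2007), proved this optimal.

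For $p=2$ the natural target is Hilbert space, and much less is known. For densities bounded above and below, $W_2$ is comparable to a negative Sobolev norm (Peyre, 2018). For general measures, sliced transport (Bonnotte, 2013) and linearized optimal transport (Mérigot et al., 2020; Delalande and Mérigot, 2023) give bi-Hölder embeddings. Their guarantees lose a power of $1/\varepsilon$ on distances of size $\varepsilon$. In the negative direction, Andoni, Naor and Neiman (2018) showed that $W_2$ over $\mathbb R^3$ contains the square root of every finite metric almost isometrically, so bounded distortion is impossible. To our knowledge, no subpolynomial bound was known for any $d\ge2$.

Our contributions are as follows:

- We embed $W_2$ over $[0,1]^d$ into Euclidean space with distortion $\exp(\tilde O(\log^{3/4}(1/\varepsilon)))$ on all distances above $\varepsilon$.
- We give a flow representation of $W_2$ whose coordinates depend stably on the base measure.
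- We deduce a smoothing certificate for 2-Wasserstein attacks with subpolynomial loss.

## 2 Background

Let $\mathcal P$ be the set of Borel probability measures on $[0,1]^d$. Normalized images are the case $d=2$.

**Definition 2.1.** For $\mu,\nu\in\mathcal P$, let $W_2(\mu,\nu)^2=\min_\pi\int|x-y|^2\,d\pi(x,y)$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

We use the Huber cost with threshold $k>0$, and the squared Hellinger distance between nonnegative vectors:
$$h(Z,k)=\min(|Z|,Z^2/k),\qquad \operatorname{Hel}(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$. Let $n=2^\ell$ with $\ell$ sufficiently large, and put
$$A=e^{\sqrt{\ell\log\ell}},\qquad B=e^{\ell^{3/4}(\log\ell)^{1/4}},\qquad \lambda_i=A^in^{-2}.$$
Let $I$ and $L$ be the least integers with $\lambda_I\ge n^2$ and $B^L\ge n^3$. The letter $M$ denotes a quantity $B^{O(1)}=n^{o(1)}$ that may change from line to line. Markov kernels act on measures from the right.

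When a pair $(\mu,\nu)$ is given, $W=W_2(\mu,\nu)$. Unprimed objects are built from $\mu$ and primed objects from $\nu$.

## 3 Robustness Certificate

The certificate rests on an embedding, which we build from a multiscale description of a measure.

**Definition 3.1 (Cells).** For $0\le t\le\ell$, a *cell* $Q$ of scale $r_Q=2^{-t}$ is specified by a point $x_Q\in 2^{-t}\mathbb Z^d\cap[0,1]^d$. Let $\mathcal Q$ be the set of cells of all scales and $V$ the finest grid. Put
$$\psi_Q(x)=\prod_{l=1}^d\Big(1-\frac{|x_l-x_{Q,l}|}{r_Q}\Big)_+,\qquad w_Q(x)=\min\Big(1,\Big(4-\frac{\|x-x_Q\|_\infty}{r_Q}\Big)_+\Big),$$
$$s_Q=r_Q^2\int_{[0,1]^d} w_Q^2\,d(\mu+n^{-2}\mathrm{Leb}),\qquad \Delta=\operatorname{Hel}(s,s').$$
Let $J_t\mu=\sum_{r_Q=2^{-t}}\langle\psi_Q,\mu\rangle\delta_{x_Q}$, and let $J_{-1}$ move all mass to the origin. For $r_Q=2^{-t}$, put
$$g_Q=\delta_{x_Q}-J_{t-1}\delta_{x_Q},\qquad N_Q=\{x_Q\}\cup\operatorname{supp}J_{t-1}\delta_{x_Q}.$$

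The set $N_Q$ has $O(1)$ points, all within $\ell_\infty$-distance $r_Q$ of $x_Q$. Since $J_{t-1}J_t=J_{t-1}$, we have
$$J_t\mu-J_{t-1}\mu=\sum_{r_Q=2^{-t}}\langle\psi_Q,\mu\rangle g_Q.\tag{1}$$

**Definition 3.2 (Ground metrics).** For $u\in[0,1]^{\mathcal Q}$, let $\rho_u=\sum_Qr_Qu_Q\psi_Q$. Let $\mathsf d_u$ be the shortest-path pseudometric of the complete graph on $V$ with edge lengths $\int_{[x,y]}\rho_u$. Put
$$a_Q(u)=\frac1{\Gamma r_Q}\sum_{r_{\hat Q}\ge r_Q}r_{\hat Q}u_{\hat Q}\psi_{\hat Q}(x_Q),\qquad \theta_Q=\min(1,(2-a_Q)_+),\qquad \tau_Q=\min(1,a_Q).$$

Here $\Gamma$ is a large constant times $\ell$. Each scale $r$ contributes to $\rho_u$ an $O(1)$-Lipschitz function bounded by $r$. We can therefore choose $\Gamma$ so that $\rho_u/\Gamma$ is $\frac1{10}$-Lipschitz, is at most $\frac12$, and satisfies
$$\Big|a_Q(u)-\frac{\rho_u(x)}{\Gamma r_Q}\Big|\le\frac1{10}\quad\text{whenever }\|x-x_Q\|_\infty\le4r_Q.\tag{2}$$

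**Definition 3.3 (Equilibrium).** Let $\mathcal U$ consist of the sequences $1\ge u^1\ge\dots\ge u^L\ge0$ in $\mathbb R^{\mathcal Q}$. Write $\mathsf d_j,a^j,\theta^j,\tau^j$ for the objects of $u^j$, and put $\theta^0=0$ and $\tau^0=1$. Define measures on $V$ by $\omega_{-1}=0$ and
$$\omega_j=\omega_{j-1}/B+\sum_Qs_Q(\tau_Q^j)^2\mathbf 1_{N_Q}.$$
For $1\le j\le L$ and $1\le i\le I$, put $f_{j,i}(x)=1+\log\sum_{c\in V}e^{-\mathsf d_j(x,c)/\lambda_i}$. We call $u$ an *equilibrium* if, with its measures $\omega_j$ held fixed, it minimizes over $\mathcal U$ the function
$$\sum_{j=1}^L\Big(\sum_Qs_Q(u^j_Q)^2+\eta\sum_{i,x}\omega_j(x)f_{j,i}(x)^2\Big).\tag{3}$$
Here $\eta$ is a small constant times $\ell^{-3}$. An equilibrium defines Markov kernels on $V$:
$$K_{j,i}(x,c)\propto e^{-\mathsf d_j(x,c)/\lambda_i},\qquad P_{j,i}(x,y)=\sum_cK_{j,i}(x,c)\frac{\omega_j(y)K_{j,i}(y,c)}{(\omega_jK_{j,i})(c)}.$$

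**Lemma 1.** *Every $\mu$ has an equilibrium. Fix one for each $\mu$, and let $R$ be a sufficiently large constant times $\ell$. Then:*

*(a) $\omega_j(x)\ge n^{-O(1)}$, $\omega_j(V)\lesssim1$, and $\omega_L(V)\le n^{-2}$.*

*(b) $\omega_jP_{j,i}=\omega_j$ and $P_{j,i}(y,\cdot)\le e^{2\mathsf d_j(x,y)/\lambda_i}P_{j,i}(x,\cdot)$. From any point, a step of $P_{j,i}$ has $\mathsf d_j$-length above $R\lambda_i$ with probability at most $n^{-20}$.*

*(c) Each of the following is at most $M\Delta$:*
$$\operatorname{Hel}(\omega_j,\omega_j'),\qquad\sum_Qs_Q(a^j_Q-a'^j_Q)^2,\qquad\sum_x\omega_j(x)\operatorname{Hel}\big(P_{j,i}(x,\cdot),P'_{j,i}(x,\cdot)\big).$$

*(d) For every $v\in[0,1]^{\mathcal Q}$ and $1\le j\le L$, there is $U_j\subseteq V$ with $\omega_j(U_j)\le M\sum_Qs_Qv_Q^2$ such that $\mathsf d_v\le M(\mathsf d_j+\lambda_1)$ on $V\setminus U_j$.*

**Definition 3.4 (Flow coordinates).** Put
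$$b_Q=\langle\psi_Q,\mu-\nu\rangle,\qquad z_j=\sum_Q\theta^j_Qb_Qg_Q,\qquad T_{j,i}=P_{j,1}\cdots P_{j,i}.$$
Each coordinate $c$ has a value $Z_c$ and a threshold $k_c$.

- The coordinates of level $0$ are the cells, with $Z_Q=r_Q^2b_Q$ and $k_Q=s_Q$.
- The coordinates of level $j\ge1$ are the triples $c=(j,i,x)$, with $Z_c=\lambda_i(z_jT_{j,i})(x)$ and $k_c=\omega_j(x)$.

Let $H_j$ be the sum of $h(Z_c,k_c)$ over level $j$, and let $H=\sum_{j=0}^LH_j$.

These coordinates determine the transport cost.

**Lemma 2.** *For all $\mu,\nu\in\mathcal P$, we have $H+\Delta\le M(W^2+n^{-2})$ and $W^2\le M(H+n^{-2})$.*

This is not yet an embedding, because the coordinate system depends on $\mu$. The next lemma removes that dependence.

**Lemma 3.** *There is a map $F_0$ from $\mathcal P$ to a Hilbert space such that $\mathcal D=\|F_0(\mu)-F_0(\nu)\|^2$ satisfies $H\le M(\mathcal D+n^{-2})$ and $\mathcal D\le M(H+\Delta+n^{-2})$.*

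**Theorem 1.** *For every $d\ge1$ and $0<\varepsilon<1/10$, there are $N<\infty$ and $F:\mathcal P\to\mathbb R^N$ such that*
$$\|F(\mu)-F(\nu)\|_2\le W_2(\mu,\nu)\quad\text{for all }\mu,\nu,$$
$$\|F(\mu)-F(\nu)\|_2\ge W_2(\mu,\nu)/D\quad\text{whenever }W_2(\mu,\nu)\ge\varepsilon,$$
*where*
$$D=\exp\Big(C_d\big(\log\tfrac1\varepsilon\big)^{3/4}\big(\log\log\tfrac1\varepsilon\big)^{1/4}\Big).$$

In particular, consider measures on the grid of spacing $1/m$ whose masses are multiples of $m^{-C}$, for a fixed $C$. They embed bi-Lipschitzly into Euclidean space with distortion $m^{o(1)}$. The proofs are in Appendix A.

## 4 Intuition: Uniform Densities and Bottlenecks

This section is informal and is not used in the proofs.

If $\mu$ is uniform, think of $\rho_{u^j}$ as a constant that decreases with $j$. The coordinates are then rescaled blurs of $\mu-\nu$, and their quadratic costs add up to the negative Sobolev norm.

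Now let $\mu$ consist of two heavy regions joined by a thin bridge. Moving much mass across the bridge is expensive, and an ordinary blur does not see this. In (3), lengthening the bridge costs little, because it carries little mass, and it reduces the number of points near each $x$. The equilibrium therefore stretches the bridge, and the blurs stop there. Lemma 1(d) says that no other cheap stretching separates much more mass.

This construction draws on the hierarchies of Räcke (2002), the boundary-linked decompositions of Goranci et al. (2021), and the length-increasing cuts of Haeupler et al. (2022). Exponential weights are used for partitioning by Miller et al. (2013). The additional property we need is the quadratic stability in Lemma 1(c).

Stability alone does not give an embedding. For a test function $\phi^\mu$ that depends on $\mu$, we have
$$\langle\phi^\mu,\mu\rangle-\langle\phi^\nu,\nu\rangle=\langle\phi^\mu,\mu-\nu\rangle+\langle\phi^\mu-\phi^\nu,\nu\rangle .$$
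The last term can be far larger than the one we want. We instead store $\langle\phi^\mu,\mu-\nu\rangle$ as the phase of an inner product. Related kernels appear in the work of Lee and Naor (2006) on the Heisenberg group.

The phases of level $j$ are assembled from those of level $j-1$. Each level multiplies the error by $A^{O(1)}$ and divides the total threshold by about $B$. The overall loss is $A^{O(L)}B^{O(1)}$, which explains the choice of $B$.

## 5 Certification Scheme

Given a base classifier on $\mathbb R^N$, classify $\mu$ by the most likely label of $F(\mu)+\mathcal N(0,\sigma^2\mathrm{Id})$. Let $p_1\ge p_2$ be the two largest label probabilities, and let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *The prediction at $\mu$ is unchanged at every $\nu$ with*
$$W_2(\mu,\nu)<\tfrac\sigma2\big(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\big).$$
*If $W_2(\mu,\nu)\ge\max(\varepsilon,4D\sigma)$, some linear base classifier gives $\mu$ and $\nu$ different labels, each with probability above $0.97$ and certified radius at least $2\sigma$.*

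For comparison, a $W_1$ certificate is also a $W_2$ certificate, since $W_1\le W_2$. However, moving mass $\varepsilon^2$ by distance $1$ has $W_2=\varepsilon$ and $W_1=\varepsilon^2$, while the two distances agree on translations. Passing through $W_1$ can therefore lose a factor $1/\varepsilon$.

## 6 Conclusion

In fixed dimension, quadratic transport is Euclidean up to a subpolynomial factor, so randomized smoothing meets no polynomial barrier in this threat model. The result is geometric: the noise is added in a feature space, and we do not give an efficient way to evaluate $F$. Efficient evaluation and polylogarithmic distortion remain open.

## References

- E. Acerbi and N. Fusco (1984). Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*
- A. Andoni, A. Naor and O. Neiman (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*
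- C. Berg, J. P. R. Christensen and P. Ressel (1984). *Harmonic Analysis on Semigroups.* Springer.
- N. Bonnotte (2013). *Unidimensional and Evolution Methods for Optimal Transportation.* PhD thesis.
- M. Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC.*
- J. Cohen, E. Rosenfeld and J. Z. Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML.*
- A. Delalande and Q. Mérigot (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*
- C. Gartland and M. Ostrovskii (2026). Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.
- G. Goranci, H. Räcke, T. Saranurak and Z. Tan (2021). The expander hierarchy and its applications to dynamic graph algorithms. *SODA.*
- B. Haeupler, H. Räcke and M. Ghaffari (2022). Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC.*
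- P. Indyk and N. Thaper (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision.*
- U. Lang and V. Schroeder (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P.*
- J. R. Lee and A. Naor (2006). $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. *FOCS.*
- A. Levine and S. Feizi (2019). Wasserstein smoothing: certified robustness against Wasserstein adversarial attacks. arXiv:1910.10783.
- Q. Mérigot, A. Delalande and F. Chazal (2020). Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS.*
- G. Miller, R. Peng and S. C. Xu (2013). Parallel graph decompositions using random shifts. *SPAA.*
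- A. Naor and G. Schechtman (2007). Planar earthmover is not in $L_1$. *SIAM J. Comput.*
- R. Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM COCV.*
- H. Räcke (2002). Minimizing congestion in general networks. *FOCS.*
- E. Wong, F. Schmidt and J. Z. Kolter (2019). Wasserstein adversarial examples via projected Sinkhorn iterations. *ICML.*
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn and J. Li (2020). Randomized smoothing of all shapes and sizes. *ICML.*

## A Proofs

Throughout, $\pi$ is an optimal coupling of $\mu$ and $\nu$.

### A.1 Elementary estimates

The Huber cost satisfies
$$h(Z_1+Z_2,k)\le4Z_1^2/k+2|Z_2|,\qquad h(Z,k')\lesssim h(Z,k)+(\sqrt k-\sqrt{k'})^2.\tag{4}$$
For the first inequality, compare $|Z_1|$ with $|Z_2|$. The second is clear if $k'\ge k/4$, and otherwise follows from $|Z|\le h(Z,k)+k$. Separating the terms with $|Z_c|>k_c$ and using Cauchy–Schwarz on the others gives
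$$\Big|\sum_c\alpha_cZ_c\Big|\le H\max_c|\alpha_c|+\Big(H\sum_ck_c\alpha_c^2\Big)^{1/2}.\tag{5}$$

The function $\operatorname{Hel}$ is jointly subadditive, so it decreases under taking marginals. On probability vectors it is at most the Kullback–Leibler divergence. For a measure $p$ and a Markov kernel $K$, write $(p\otimes K)(x,y)=p(x)K(x,y)$ and $\operatorname{Hel}_p(K,K')=\sum_xp(x)\operatorname{Hel}(K(x,\cdot),K'(x,\cdot))$. The triangle inequality gives
$$\begin{aligned}\operatorname{Hel}(p\otimes K,p'\otimes K')&\le2\operatorname{Hel}(p,p')+2\operatorname{Hel}_p(K,K'),\\ \operatorname{Hel}_p(K,K')&\le4\operatorname{Hel}(p\otimes K,p'\otimes K').\end{aligned}\tag{6}$$

At each scale the $w_Q$ have bounded overlap. Thus $\sum_Qs_Q\lesssim1$, and the Lebesgue term gives $s_Q\ge n^{-O(1)}$. We claim that
$$\Delta+H_0\lesssim\ell W^2.\tag{7}$$
We have $(\sqrt{s_Q}-\sqrt{s_Q'})^2\le r_Q^2\int(w_Q(x)-w_Q(y))^2d\pi$, which sums to $O(W^2)$ at each scale. For $H_0$, split $Z_Q=r_Q^2\int(\psi_Q(x)-\psi_Q(y))\,d\pi$ according to whether $|x-y|\le r_Q$. By Cauchy–Schwarz, the square of the first part is $\lesssim s_Q\int w_Q(x)^2|x-y|^2d\pi$. The absolute values of the second parts sum to $O(W^2)$. Now apply (4).

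Next, $a_Q$ is linear in $u$, and for every real vector $u$,
$$\sum_Qs_Qa_Q(u)^2\lesssim\sum_Qs_Qu_Q^2.\tag{8}$$
To see this, note that the $\psi_{\hat Q}$ sum to $1$ at each scale, so Cauchy–Schwarz gives
$$s_Qa_Q^2\le\frac{\ell+1}{\Gamma^2}\,\frac{s_Q}{r_Q^2}\sum_{r_{\hat Q}\ge r_Q}r_{\hat Q}^2u_{\hat Q}^2\psi_{\hat Q}(x_Q).$$
In each nonzero term, either $Q=\hat Q$ or $w_{\hat Q}=1$ on the support of $w_Q$. For fixed $\hat Q$, the relevant values $s_Q/r_Q^2$ therefore sum to $O(\ell s_{\hat Q}/r_{\hat Q}^2)$. This proves (8).

Finally, $\theta^j\le\theta^{j+1}$, and the definitions and (2) give
$$\theta_Q^j<1\ \Rightarrow\ \tau_Q^j=1,\qquad\theta_Q^j>0\ \Rightarrow\ \operatorname{diam}_{\mathsf d_j}N_Q\lesssim\Gamma r_Q^2.\tag{9}$$

### A.2 Proof of Lemma 1

Each $\mathsf d_u(x,y)$ is a minimum of finitely many linear functions of $u$, and is nondecreasing in $u$. Hence $f_{j,i}(x)$ is convex in $u^j$, and $1\le f_{j,i}\lesssim\ell$. For fixed weights, (3) is strictly convex, and its minimizer depends continuously on the weights. Brouwer's theorem gives an equilibrium.

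Let $v\in\mathcal U$. At $u+t(v-u)$, replace each distance by its lower bound $\mathsf d_j+t(\mathsf d_{v^j}-\mathsf d_j)$. This can only increase (3), with equality at $t=0$. The derivative at $t=0$ is therefore nonnegative:
$$\eta\sum_{j,i,x}\omega_j(x)f_{j,i}(x)\sum_cK_{j,i}(x,c)\frac{(\mathsf d_{v^j}-\mathsf d_j)(x,c)}{\lambda_i}\le\sum_{j,Q}s_Qu_Q^j(v_Q^j-u_Q^j).\tag{10}$$

**(a)** The first two claims follow from $\omega_j\ge B^{-j}\omega_0$ and $\sum_Qs_Q\lesssim1$. Put $\Omega_j=\sum_{t=j}^L\omega_t(V)$. Comparing $u$ in (3) with the sequence in which $u^t=0$ for $t\ge j$ gives
$$\sum_{t\ge j}\sum_Qs_Q(u_Q^t)^2\lesssim\eta\ell^3\Omega_j .$$
By (8), $\Omega_j\le\Omega_{j-1}/B+O(\eta\ell^3)\Omega_j$. By the choice of $\eta$, this gives $\Omega_j\le2\Omega_{j-1}/B$. Hence $\omega_L(V)\le O(L)(2/B)^L\le n^{-2}$.

**(b)** Omit the indices $j,i$. The matrix $\omega(x)P(x,y)$ is symmetric, which gives stationarity. The ratio bound holds for $K$ by the triangle inequality, and passes to $P$. We also have $(\omega K)(c)\ge\omega(c)/|V|$ and $K(x,c)K(y,c)\le e^{-\mathsf d(x,y)/\lambda}$. So (a) gives $P(x,y)\le n^{O(1)}e^{-\mathsf d(x,y)/\lambda}$, and the tail bound follows.

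**(c)** With $v=u'$, the innermost sum in (10) equals $\mathrm{KL}(K(x,\cdot)\|K'(x,\cdot))+f(x)-f'(x)$. Add the inequality with $\mu$ and $\nu$ exchanged, and apply to both $(\omega,f)$ and $(s,u)$ the identity
$$(px-p'x')(x-x')=(\sqrt p\,x-\sqrt{p'}x')^2-xx'(\sqrt p-\sqrt{p'})^2 .$$
With $X=\sum_{j,Q}(\sqrt{s_Q}u^j_Q-\sqrt{s'_Q}u'^j_Q)^2$ and $Y=\sum_j\operatorname{Hel}(\omega_j,\omega'_j)$, we obtain
$$X+\eta\sum_{j,i}\operatorname{Hel}_{\omega_j}(K_{j,i},K'_{j,i})\le L\Delta+O(\eta\ell^3)Y.\tag{11}$$
The triangle inequality gives $\sum_{j,Q}s_Q(u_Q^j-u'^j_Q)^2\lesssim X+L\Delta$. By (8), the same bound holds with $a$ or $\tau$ in place of $u$. Subadditivity of $\operatorname{Hel}$ in the definition of $\omega_j$ then gives $Y\lesssim X+L\Delta$. By the choice of $\eta$, the resulting multiple of $X$ in (11) can be absorbed on the left. Thus $X,Y\lesssim L\Delta$, and $\operatorname{Hel}_{\omega_j}(K_{j,i},K'_{j,i})\le M\Delta$.

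It remains to pass to $P=KK^*$, where $K^*(c,y)=\omega(y)K(y,c)/(\omega K)(c)$. By (6), $\operatorname{Hel}(\omega\otimes K,\omega'\otimes K')\le M\Delta$. Read in the opposite order, these joint measures give $\operatorname{Hel}_{\omega K}(K^*,K'^*)\le M\Delta$. By (6) again, the two measures $\omega\otimes K\otimes K^*$ on triples satisfy the same bound. Drop the middle point and apply (6) once more.

**(d)** Use (10) with $v^j=\max(u^j,v)$, for which $\mathsf d_{v^j}\ge\max(\mathsf d_j,\mathsf d_v)$. Let $U_j$ consist of the $x$ such that $\sum_cK_{j,i}(x,c)(\mathsf d_v-\mathsf d_j)_+(x,c)>\lambda_i$ for some $i$. Then $\omega_j(U_j)\le\eta^{-1}L\sum_Qs_Qv_Q^2$.

We have $\mathsf d_j/\lambda_i\le-\log K_{j,i}$, and entropy is at most $\log|V|$. So every $x\notin U_j$ satisfies $\sum_cK_{j,i}(x,c)\mathsf d_v(x,c)\lesssim\ell\lambda_i$ for all $i$. For $x,y\notin U_j$, take the least $i\ge1$ with $\lambda_i\ge\mathsf d_j(x,y)$. Then $K_{j,i}(x,\cdot)\le e^2K_{j,i}(y,\cdot)$, and
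$$\mathsf d_v(x,y)\le\sum_cK_{j,i}(x,c)\big(\mathsf d_v(x,c)+\mathsf d_v(y,c)\big)\lesssim\ell\lambda_i\le\ell A(\mathsf d_j(x,y)+\lambda_1).\qquad\square$$

### A.3 Propagation of dipoles

Put $\Theta=(20R)^I=A^{O(1)}$. Fix $j$ and omit it from $P$, $T$ and $\mathsf d$. Given $x,y\in V$, run two independent chains from $X_0=x$ and $Y_0=y$, using $P_t$ at step $t\le I$.

Fix $i_0,i\in\{1,\dots,I\}$. Put $X^-_{i_0}=Y_{i_0}$, and $X_t^-=X_{t-1}$ for $t>i_0$. For $t>i_0$, let $\kappa_t$ be the number
$$1-\frac{P_t(X^-_{t-1},X_t)}{P_t(X_{t-1},X_t)}$$
clipped to $[-20R/A,20R/A]$. Define functions of the pair of paths by
$$(\xi,\bar\xi)=\begin{cases}(\lambda_i/\lambda_{i_0},\,-\lambda_i/\lambda_{i_0}),&i\le i_0,\\ \big(\prod_{t=i_0+1}^iA\kappa_t,\ 0\big),&i>i_0.\end{cases}$$
Both are bounded in absolute value by $\Theta$.

**Lemma 4.** *(a) If $\mathsf d(x,y)\le R\lambda_{i_0}$, then up to an error of $\ell_1$ norm at most $n^{-10}$,*
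$$\frac{\lambda_i}{\lambda_{i_0}}(\delta_x-\delta_y)T_i=\mathbb E\big[\xi\delta_{X_i}+\bar\xi\delta_{Y_i}\big].$$

*(b) Let $\Pi_{xy}$ be the law of the pair of paths. If $p$ is a measure on $V^2$ with both marginals at most $B\omega_j$, then*
$$\sum_{x,y}p(x,y)\Big(\operatorname{Hel}(\Pi_{xy},\Pi'_{xy})+\mathbb E_{\Pi_{xy}}(\xi-\xi')^2\Big)\le M\Delta .$$

*Proof.* (a) The case $i\le i_0$ is exact. For the other case, note that outside an event of probability $2In^{-20}$, every step $t$ has length at most $R\lambda_t$. Then $\mathsf d(X_{t-1},X^-_{t-1})\le5R\lambda_{t-1}$ for all $t>i_0$. Whenever this inequality holds, Lemma 1(b) shows that $\kappa_t$ is not clipped. In that case, conditionally on the past, $\kappa_t$ has mean zero and
$$(\delta_{X_{t-1}}-\delta_{X^-_{t-1}})P_t=\mathbb E[\kappa_t\delta_{X_t}]=\mathbb E\big[\kappa_t(\delta_{X_t}-\delta_{X_t^-})\big].$$
Iterate the last form, and use the middle form at the final step. Since $|\kappa_t|\le1$, the exceptional events contribute $O(I^2n^{-20})$ in total. Multiply by $\lambda_i/\lambda_{i_0}\le n^5$.

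(b) By stationarity, the $p$-weighted laws of $X_t$, $Y_t$ and $X^-_t$ are at most $B\omega_j$. Replace the transitions by their primed versions one at a time, starting from the last. Lemma 1(c) and the triangle inequality bound the Hellinger term.

For the other term, put $q_1=P_t(X_{t-1},X_t)^{1/2}$ and $q_2=P_t(X^-_{t-1},X_t)^{1/2}$. The number $\kappa_t$ is an $O(1)$-Lipschitz function of $\min(2,q_2/q_1)$, and $q_1\min(2,q_2/q_1)=\min(2q_1,q_2)$. It follows that
$$q_1|\kappa_t-\kappa_t'|\lesssim|q_1-q_1'|+|q_2-q_2'|.$$
Square and sum over $X_t$. By Lemma 1(c), the $p$-weighted mean of $(\kappa_t-\kappa'_t)^2$ is at most $M\Delta$. Finally, $|\xi-\xi'|\le A\Theta\sum_t|\kappa_t-\kappa'_t|$. $\square$

For $z$ of total mass zero, let $\|z\|_{(j)}$ be its transport norm for the metric $\mathsf d_j(x,y)+\lambda_1\mathbf 1_{x\ne y}$. Apply Lemma 4(a) to each dipole of an optimal decomposition, with the least $i_0$ such that $\lambda_{i_0}\ge\mathsf d_j(x,y)$. This gives
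$$\lambda_i\|zT_{j,i}\|_1\le M\|z\|_{(j)}.\tag{12}$$
Telescoping in $i$ gives the reconstruction formula
$$z_j=\sum_{i=1}^{I-1}\sum_x\frac{Z_{(j,i,x)}}{\lambda_i}\big(\delta_x-P_{j,i+1}(x,\cdot)\big)+\mathrm{rem}_j,\qquad\|\mathrm{rem}_j\|_{(j)}\le Mn^{-2}.\tag{13}$$
Here $\mathrm{rem}_j=z_j(\mathrm{Id}-P_{j,1})+z_jT_{j,I}$, and $\|z_j\|_1\lesssim\ell$. The first term has norm $O(\ell R\lambda_1)$. The second has norm $O(\ell/\lambda_I)$, because the rows of $P_{j,I}$ differ by $O(1/\lambda_I)$ in $\ell_1$.

### A.4 Proof of Lemma 2

**Upper bound on $H$.** By (7), it suffices to bound $H_j$ for a fixed $j\ge1$. Write
$$z_j=\int(S(x)-S(y))\,d\pi,\qquad S(x)=\delta_0+\sum_Q\theta_Q^j\psi_Q(x)g_Q .$$
Let $\varrho=\rho_{u^j}/\Gamma$. Let $r(x)=2^{-t(x)}$ be the smallest scale in $[1/n,1]$ with $r(x)\ge2\varrho(x)$. If $r(x)>1/n$, then $r(x)<4\varrho(x)$.

Suppose $|x-y|\le r(x)/8$. By (2), a cell with $\psi_Q(y)>0$ has $\theta_Q^j=1$ if $r_Q\ge r(x)$, and $\theta_Q^j=0$ if $r_Q\le r(x)/16$. So (1) gives
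$$S(y)=J_{t(x)}\delta_y+\sum_{r(x)/8\le r_Q<r(x)}\theta_Q^j\psi_Q(y)g_Q.\tag{14}$$
In particular, $S(x)$ has $\ell_1$ norm $O(1)$ and is supported within $O(r(x))$ of $x$.

Call $(x,y)$ *short* if $r(x)>1/n$ and $|x-y|\le r(x)/8$. For any other pair, $r(x)$ and $r(y)$ are $O(|x-y|+1/n)$. Both $S(x)$ and $S(y)$ then lie in a ball of radius of this order, on which $\varrho$ is at most of the same order. Hence $\|S(x)-S(y)\|_{(j)}\le M(|x-y|^2+n^{-2})$. By (12), these pairs contribute to the level-$j$ coordinates a vector of $\ell_1$ norm at most $M(W^2+n^{-2})$.

For a short pair, (14) gives $\|S(x)-S(y)\|_1\lesssim|x-y|/r(x)$. This difference is supported on the sets $N_Q$ of $O(1)$ cells with $r(x)/8\le r_Q\le r(x)$. These cells have $w_Q(x)=1$ and, by (2), $\tau_Q^j\ge1/8$. The support has $\mathsf d_j$-diameter $O(\Gamma r(x)^2)$.

Decompose the difference into dipoles and apply Lemma 4(a), with the least $i_0$ such that $\lambda_{i_0}\ge r(x)^2$. Up to an $\ell_1$ error $Mn^{-10}$, the contribution of all short pairs to $\lambda_iz_jT_{j,i}$ is bounded entrywise by $M\sum_Q\beta_Q\mathbf 1_{N_Q}T_{j,i}$, where
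$$\beta_Q=r_Q(\tau_Q^j)^2\int w_Q(x)^2|x-y|\,d\pi .$$
Stationarity gives $\sum_Qs_Q(\tau_Q^j)^2\mathbf 1_{N_Q}T_{j,i}\le\omega_j$. Two applications of Cauchy–Schwarz now yield
$$\sum_{c\in V}\frac{\big(\sum_Q\beta_Q\mathbf 1_{N_Q}T_{j,i}\big)(c)^2}{\omega_j(c)}\lesssim\sum_{\tau^j_Q>0}\frac{\beta_Q^2}{s_Q(\tau_Q^j)^2}\le\sum_Q\int w_Q(x)^2|x-y|^2d\pi\lesssim\ell W^2 .$$
By (4), $H_j\le M(W^2+n^{-2})$.

**A smooth potential.** The support of $\pi$ lies in the subdifferential of a proper lower semicontinuous convex function $\chi$. Its proximal map is a gradient, and $2\operatorname{prox}_\chi-\mathrm{Id}$ is 1-Lipschitz. So there is a function $\varphi$ with 2-Lipschitz gradient
$$\nabla\varphi(z)=2\operatorname{prox}_\chi(2z)-2z .$$
For $(x,y)\in\operatorname{supp}\pi$ we have $\operatorname{prox}_\chi(x+y)=x$, so $\nabla\varphi(\frac{x+y}2)=x-y$. It follows that $|\nabla\varphi(x)|\le2|x-y|$ and $\varphi(x)-\varphi(y)\ge|x-y|^2/2$. Also $|\nabla\varphi|\le3\sqrt d$ on the cube. Since $J_t$ preserves barycenters for $t\ge0$, Taylor's formula gives
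$$|\langle\varphi,g_Q\rangle|\lesssim r_Q^2,\qquad\langle\varphi,J_\ell(\mu-\nu)\rangle\ge W^2/2-O(n^{-2}).\tag{15}$$

Let $v_Q=1$ if $|\nabla\varphi(x_Q)|\ge16\sqrt d\,r_Q$ or $r_Q=1/n$, and let $v_Q=0$ otherwise. In the first case, $|\nabla\varphi|\ge8\sqrt d\,r_Q$ on the support of $w_Q$. Summing a geometric series at each point gives
$$\sum_Qs_Qv_Q^2\lesssim\int|\nabla\varphi|^2d\mu+n^{-2}\lesssim W^2+n^{-2}.$$
Moreover, $\rho_v\ge1/n$, and $\rho_v(x)\ge r$ for each scale $r\le|\nabla\varphi(x)|/(18\sqrt d)$. Thus $|\nabla\varphi|\lesssim\rho_v$, and $\varphi$ is $O(1)$-Lipschitz for $\mathsf d_v$.

**Upper bound on $W$.** We use Lipschitz truncation, in the manner of Acerbi and Fusco (1984). Take the sets $U_j$ of Lemma 1(d) for this $v$. By McShane extension, there is $\varphi_j:V\to\mathbb R$ that equals $\varphi$ off $U_j$ and is $M$-Lipschitz for $\mathsf d_j+\lambda_1\mathbf 1_{x\neq y}$. Put $\varphi_{L+1}=0$, $U_{L+1}=V$ and $\theta^{L+1}=1$, so that $z_{L+1}=J_\ell(\mu-\nu)$. Lemma 1(a,d) and $\omega_j\le B\omega_{j+1}$ give
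$$\omega_j(U_j)+\omega_j(U_{j+1})\le M(W^2+n^{-2})\qquad(0\le j\le L),\tag{16}$$
where $U_0=\emptyset$. Since $z_0=0$, telescoping gives
$$\langle\varphi,z_{L+1}\rangle=\sum_{j=0}^L\langle\varphi-\varphi_{j+1},z_{j+1}-z_j\rangle+\sum_{j=1}^L\langle\varphi_j-\varphi_{j+1},z_j\rangle .$$

A term of the first sum equals $\sum_Q\alpha_QZ_Q$, where
$$\alpha_Q=(\theta^{j+1}_Q-\theta_Q^j)\langle\varphi-\varphi_{j+1},g_Q\rangle/r_Q^2 .$$
By (9), (15) and $\lambda_1\le Ar_Q^2$, we have $|\alpha_Q|\le M$. If $\alpha_Q\ne0$, then $\tau_Q^j=1$ and $N_Q$ meets $U_{j+1}$. Hence $\sum_Qs_Q\alpha_Q^2\le M\omega_j(U_{j+1})$.

In the second sum, $\phi=\varphi_j-\varphi_{j+1}$ vanishes off $U=U_j\cup U_{j+1}$. By (13), up to an error $Mn^{-2}$,
$$\langle\phi,z_j\rangle=\sum_{i<I}\sum_x\alpha_{i,x}Z_{(j,i,x)},\qquad\alpha_{i,x}=\mathbb E[\phi(x)-\phi(Y)]/\lambda_i,\quad Y\sim P_{j,i+1}(x,\cdot).$$
Lemma 1(b) gives $\mathbb E(\phi(x)-\phi(Y))^2\le M\lambda_i^2$. By Cauchy–Schwarz, $\alpha_{i,x}^2\le M(\mathbf 1_U(x)+P_{j,i+1}(x,U))$. Stationarity then gives $\sum_{i,x}\omega_j(x)\alpha_{i,x}^2\le M\omega_j(U)$.

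Apply (5) to every term, and use (15) and (16):
$$W^2\le M\Big(H+\sqrt{H(W^2+n^{-2})}+n^{-2}\Big).$$
This implies $W^2\le M(H+n^{-2})$. $\square$

### A.5 Proof of Lemma 3

Write $\mathbf i=\sqrt{-1}$. Call $\zeta:\mathcal P^2\to\mathbb C$ *admissible* if it is Hermitian, vanishes on the diagonal, and satisfies $\sum_{a,b}c_a\bar c_b\zeta(\mu_a,\mu_b)\le0$ for all finite families with $\sum_ac_a=0$. Sums and conjugates of admissible kernels are admissible. So is $\mathbf i(g(\mu)-g(\nu))$ for any real function $g$.

We use two theorems of Schoenberg (Berg et al., 1984, Chapter 3). If $\zeta$ is admissible, then $e^{-\zeta/t}$ is positive definite for every $t>0$, and $\operatorname{Re}\zeta$ is a squared Hilbert distance.

The next lemma shows how to multiply a phase by a coefficient that depends on $\mu$, and how to measure its size.

**Lemma 5.** *Let $\zeta$ be admissible, $k:\mathcal P\to[n^{-O(1)},n^3]$ and $\alpha:\mathcal P\to[0,\infty)$. There are an admissible kernel $\zeta^\alpha$ and a squared Hilbert distance $\mathcal D_\zeta$, the latter independent of $\alpha$, with the following property. For any pair $(\mu,\nu)$ and any real $|Z|\le n^3$, put $E=|\zeta-\mathbf iZ|$ and $\delta=(\sqrt k-\sqrt{k'})^2$. Then*
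$$|\zeta^\alpha-\mathbf i\alpha Z|\lesssim(\alpha+\alpha')\big(E+h(Z,k)+\delta\big)+k(\sqrt\alpha-\sqrt{\alpha'})^2,\tag{17}$$
$$h(Z,k)\lesssim\mathcal D_\zeta+E+\delta,\qquad\mathcal D_\zeta\lesssim h(Z,k)+\ell E+\delta.\tag{18}$$

*Proof.* For any nonnegative $q\in L_2(0,\infty)$ depending on $\mu$, the kernel
$$\zeta[q]=\tfrac12\|q-q'\|_2^2+\int_0^\infty qq'(1-e^{-\zeta/t})\,dt$$
is admissible. Indeed, it vanishes on the diagonal and equals $\frac12\|q\|_2^2+\frac12\|q'\|_2^2$ minus a positive definite kernel.

Since $\operatorname{Re}\zeta\ge0$, we have $|e^{-\zeta/t}-e^{-\mathbf iZ/t}|\le E/t$. We use the profiles $g_1(x)=xe^{-x/2}$ and $g_2(x)=\min(1,(x-1)_+)$. For either one, the derivative of $g(\cdot/k)$ in $k$ has $L_2$ norm $O(k^{-1/2})$. Hence $\|g(\cdot/k)-g(\cdot/k')\|_2^2\lesssim\delta$.

*Proof of (17).* Let $\zeta^\alpha=\zeta[q]$ with $q=\sqrt\alpha\,g_1(\cdot/k)$. Then $\|q-q'\|_2^2\lesssim k(\sqrt\alpha-\sqrt{\alpha'})^2+\alpha'\delta$. Write $q^2=\alpha tp_k$, where $p_k(t)=te^{-t/k}/k^2$ is a probability density. Direct integration gives
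$$\int p_k\frac{dt}t=\frac1k,\qquad\gamma:=\int\sqrt{p_kp_{k'}}=1-\Big(\frac{k-k'}{k+k'}\Big)^2 .$$
In particular, $\int p_k(t)h(Z,t)\,dt\le h(Z,k)$ and $k(1-\gamma)\le2\delta$. Using $|t(1-e^{-\mathbf iZ/t})-\mathbf iZ|\le2h(Z,t)$ and (4), we find
$$\int qq'(1-e^{-\zeta/t})\,dt=\sqrt{\alpha\alpha'}\,\big(\mathbf i\gamma Z+O(E+h(Z,k)+\delta)\big).$$
We may assume $\alpha+\alpha'>0$. The number $\beta=|\gamma\sqrt{\alpha\alpha'}-\alpha|$ is at most $\alpha+\alpha'$, so
$$\beta|Z|\le(\alpha+\alpha')h(Z,k)+k\beta^2/(\alpha+\alpha').$$
Together with $\beta\le\sqrt\alpha\,|\sqrt\alpha-\sqrt{\alpha'}|+\sqrt{\alpha\alpha'}(1-\gamma)$, this proves (17).

*Proof of (18).* Let $\mathcal D_\zeta=\operatorname{Re}\zeta[q]$ with $q=g_2(\cdot/k)\mathbf 1_{(0,n^4]}$. Then
$$\mathcal D_\zeta\lesssim\delta+\int_k^{n^4}\big(E/t+\min(1,Z^2/t^2)\big)dt\lesssim\delta+\ell E+h(Z,k).$$
For the other direction, put $t_0=\max(2k,2k',|Z|)$. The real part of the integrand is nonnegative. On $[t_0,2t_0]$ we have $q=q'=1$ and $1-\cos(Z/t)\ge Z^2/(12t_0^2)$. So $\mathcal D_\zeta+E\gtrsim Z^2/t_0\gtrsim h(Z,\max(k,k'))$. Now apply (4). $\square$

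We next express each level through the earlier ones with stable coefficients.

**Lemma 6.** *For $1\le j\le L$ there is a finite set of links $e$, each with a tail $c(e)$ of level $0$ or $j-1$, a head of level $j$, and a sign. These data do not depend on $\mu$. There are weights $\alpha_e=\alpha_e(\mu)\ge0$ such that*
$$\sum_{\hat c\text{ of level }j}\Big|Z_{\hat c}-\sum_{e\text{ with head }\hat c}\pm\alpha_eZ_{c(e)}\Big|\le Mn^{-2},$$
$$\sum_{e:\,c(e)=c}\alpha_e\lesssim IA\Theta\ \text{ for each }c,\qquad\sum_ek_{c(e)}\big(\sqrt{\alpha_e}-\sqrt{\alpha'_e}\big)^2\le M\Delta .$$

*Proof.* Write $z_j=z_{j-1}+\sum_Q(\theta_Q^j-\theta_Q^{j-1})b_Qg_Q$ and, if $j>1$, expand $z_{j-1}$ by (13). With $\mathrm{rem}_0=0$, this gives
$$z_j=\sum_c\gamma_cZ_c\sum_yp_c(y)\frac{\delta_{x_c}-\delta_y}{\lambda_{i(c)}}+\mathrm{rem}_{j-1}.$$
The terms are of two types.

- For $c=(j-1,i,x)$ with $i<I$, take $x_c=x$, $p_c=P_{j-1,i+1}(x,\cdot)$, $i(c)=i+1$ and $\gamma_c=A$.
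- For $c=Q$ with $r_Q=2^{-t}$, take $x_c=x_Q$ and $p_c=(\tau_Q^{j-1})^2J_{t-1}\delta_{x_Q}$. Let $i(c)\ge1$ be least with $\lambda_{i(c)}\ge r_Q^2$, and let $\gamma_c=(\theta_Q^j-\theta_Q^{j-1})\lambda_{i(c)}/r_Q^2$. By (9), $\tau_Q^{j-1}=1$ whenever $\gamma_c\ne0$.

In both cases $0\le\gamma_c\le A$. If $\gamma_c\ne0$, then $\mathsf d_j(x_c,y)\le R\lambda_{i(c)}$ outside a set of $p_c$-measure at most $n^{-20}$. For the first type this follows from $\mathsf d_j\le\mathsf d_{j-1}$ and Lemma 1(b). For the second it follows from (9).

For each $c$, $y$ and target index $i$, take the chains of Section A.3 from $(x_c,y)$, with $i_0=i(c)$. For each pair of paths, let $m$ be $p_c(y)$ times its probability. Create two links from $c$ to $(j,i,X_i)$: a positive one of weight $(2A\Theta+\gamma_c\xi)m$ and a negative one of weight $2A\Theta m$. Create two links to $(j,i,Y_i)$ in the same way, using $\bar\xi$.

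The bound on the total weight leaving $c$ is immediate. The approximation follows from Lemma 4(a). Its errors and the exceptional $y$ contribute at most $Mn^{-10}\sum_c|Z_c|\le Mn^{-2}$. The remainder contributes at most $Mn^{-2}$, by (12) and $\|\cdot\|_{(j)}\le\|\cdot\|_{(j-1)}$.

For stability, Lemma 1(c) gives
$$\sum_ck_c\big(\operatorname{Hel}(p_c,p'_c)+(\gamma_c-\gamma'_c)^2\big)\le M\Delta .$$
Group the coordinates $c$ by type and by $i(c)$. In each of these at most $2I$ groups, the measure $\sum_ck_c\,\delta_{x_c}\otimes p_c$ has both marginals at most $\omega_{j-1}\le B\omega_j$. By Lemma 4(b) and (6), the sums of $k_c(\sqrt m-\sqrt{m'})^2$ and of $k_cm(\gamma_c\xi-\gamma_c'\xi')^2$ are at most $M\Delta$. The same holds for $\bar\xi$, which does not depend on $\mu$. Since $x\mapsto\sqrt{2A\Theta+x}$ is 1-Lipschitz on $[-A\Theta,A\Theta]$, the last claim follows. $\square$

We now define an admissible kernel for each coordinate. At level $0$, put $\zeta_Q=\mathbf ir_Q^2\langle\psi_Q,\mu-\nu\rangle$. At level $j$, let $\zeta_{\hat c}$ be the sum of the kernels $\zeta_{c(e)}^{\alpha_e}$ over the links with head $\hat c$, conjugating those of negative sign. Here Lemma 5 is applied with the threshold $k_{c(e)}$. Put
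$$\mathcal D=\Delta+\sum_c\mathcal D_{\zeta_c},\qquad E_j=\sum_{c\text{ of level }j}|\zeta_c-\mathbf iZ_c|.$$
Then $\mathcal D$ is a squared Hilbert distance, and $E_0=0$. The size conditions of Lemma 5 hold by Lemma 1(a) and $|Z_c|\lesssim\ell\lambda_I$. From (17), (18), Lemma 6 and Lemma 1(c), we get
$$E_j\le G(E_{j-1}+H_{j-1})+M(H_0+\Delta+n^{-2}),\qquad G=O(IA\Theta),\tag{19}$$
$$H_j\lesssim E_j+M\mathcal D,\qquad\mathcal D\lesssim H+\ell\sum_jE_j+M\Delta,\tag{20}$$
with constants uniform in $j$. We have $G=A^{O(1)}$ and $L\log A\lesssim\log B$. So $(CG)^L=B^{O(1)}$ for every constant $C$.

Substituting the first inequality of (20) into (19) gives $E_j\le CGE_{j-1}+M(\mathcal D+n^{-2})$. Iterating and using (20) again gives $H\le M(\mathcal D+n^{-2})$.

Iterating (19) directly gives $E_j\le M(H+\Delta+n^{-2})$. The second inequality of (20) then gives $\mathcal D\le M(H+\Delta+n^{-2})$. $\square$

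### A.6 Proofs of Theorem 1 and Corollary 1

Let $n$ be the least sufficiently large power of two with $n\ge\varepsilon^{-2}$. By Lemmas 2 and 3, there is $M_0=B^{O(1)}$ such that
$$\mathcal D\le M_0(W^2+n^{-2}),\qquad W^2\le M_0(\mathcal D+n^{-2}).$$
Take a maximal $1/n$-separated subset of $(\mathcal P,W_2)$, which is finite by compactness. On this set $F=F_0/\sqrt{2M_0}$ is 1-Lipschitz, and its image spans a finite-dimensional space $\mathbb R^N$.

We extend $F$ by a special case of the theorem of Lang and Schroeder (1997), which has the following short proof. Suppose $F$ is 1-Lipschitz on finitely many measures $\mu_a$, and let $\mu$ be another measure. Gluing optimal couplings gives random vectors $X\sim\mu$ and $X_a\sim\mu_a$ with $\|X-X_a\|_{L_2}=W_2(\mu,\mu_a)$. Since $\|X_a-X_b\|_{L_2}\ge W_2(\mu_a,\mu_b)$, the map $X_a\mapsto F(\mu_a)$ is 1-Lipschitz. Kirszbraun's theorem extends it to $X$, and this defines $F(\mu)$. Repeat along a dense sequence and extend by continuity.

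Replacing $\mu$ and $\nu$ by nearby points of the separated set now gives
$$W\le M\big(\|F(\mu)-F(\nu)\|_2+1/n\big).$$
For large $n$ we have $M/n\le\frac12n^{-1/2}\le\varepsilon/2$. So $W\ge\varepsilon$ implies $W\le2M\|F(\mu)-F(\nu)\|_2$. Since $M=B^{O(1)}$ and $\ell\lesssim\log(1/\varepsilon)$, Theorem 1 follows. $\square$

For Corollary 1, Theorem 1 of Cohen et al. (2019) states that a Gaussian-smoothed prediction is constant on the open Euclidean ball of radius $\frac\sigma2(\Phi^{-1}(p_1)-\Phi^{-1}(p_2))$. Since $F$ is 1-Lipschitz, this proves the first claim. For the second, Theorem 1 gives $\|F(\mu)-F(\nu)\|_2\ge4\sigma$. The bisecting hyperplane assigns each of the two points its own label with probability at least $\Phi(2)>0.97$, and the first claim then gives radius at least $2\sigma$. $\square$
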